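# Kernelized Bandits with an Exactly Known Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernelized bandits with a Matérn kernel of smoothness $\nu$ on $[0,1]^d$, where the objective $f$ has RKHS norm at most a known $M$. The instance-dependent lower bound of Shekhar and Javidi requires $\|f\|<M$. We ask what happens when $\|f\|=M$. The minimax regret does not change, but individual instances become polynomially easier. First, we identify an *effective slack* that replaces $M-\|f\|$ and, under a growth condition, gives nearly matching upper and lower bounds on the whole closed ball. For kernel embeddings of measures, the optimal regret exponent is multiplied by exactly $4\nu/(4\nu+d)$ on the sphere. Attaining it requires polynomially many queries in regions known to be suboptimal. Second, on finite kernel expansions with a quadratic peak, regret $\widetilde O(\sqrt n)$ can be certified if and only if $\nu\ge3/2$, whereas any fixed slack moves the threshold to $\nu\ge2$. Third, a minimax optimal algorithm can also be minimax optimal on a smoother class on the sphere, which is impossible inside the ball. We find the exact range of smoothness in which this holds.

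## 1 Introduction

An agent makes $n$ adaptive, noisy queries $x_1,\dots,x_n$ of an unknown function $f$ on $\mathcal X=[0,1]^d$ and incurs the cumulative regret
$$\mathcal R_n=\sum_{t=1}^n\Gamma_f(x_t),\qquad \Gamma_f(x)=\max f-f(x).$$
It knows that $f$ lies in the ball $\mathcal H(M)$ of radius $M$ in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel $K$. Up to logarithmic factors, the minimax regret is $n^{a^*_\nu}$ with $a^*_\nu=(\nu+d)/(2\nu+d)$.

Shekhar and Javidi (2022) asked how small the regret on a given $f$ can be for an algorithm with worst-case regret $n^a$. Their lower bound hides bumps near the maximizer and pays for them with the unused norm $M-\|f\|$. It therefore says nothing on the sphere $\|f\|=M$. This case arises in experiments. For example, the synthetic benchmark of Janz et al. (2020) consists of finite expansions of the Matérn-$3/2$ kernel, and the algorithms receive the exact norm. We show that the problem on the sphere has different exponents, and we determine them.

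Section 2 sets up the problem. Section 3 contains the lower bounds, and Section 4 the upper bounds and the algorithm. All proofs are in the appendices.

### 1.1 Overview of Results

For a function whose gap grows like $|x-x^*|^b$, put
$$p=\frac d\nu,\qquad q=\frac d\nu-\frac db,\qquad \theta=\frac{4\nu}{4\nu+d}=\frac1{1+p/4}.$$
When $\|f\|<M$ and $b>\nu$, the lower bound of Shekhar and Javidi has exponent $(1-a)(1+q)$. Our first question is: *does this exponent survive on the sphere?*

**Main Result 1.** *Let $f=\int K(\cdot,x)\,d\mu(x)$ have norm $M$ and growth exponent $b\ge4\nu/3$, with $\mu$ not concentrated at $x^*$. Among algorithms with worst-case regret about $n^a$, the smallest regret on $f$ is $\widetilde\Theta(n^{\theta(1-a)(1+q)})$.*

The reason is that the norm is a global budget. With $S$ queries, most of them far from the maximizer, the agent can verify where all but $O(S^{-1/2})$ of the budget $M^2$ has been spent. A hidden bump then has norm $O(S^{-1/4})$, so it is wider and cheaper to exclude. Proposition 1 and Theorem 2 extend the result to every function in the closed ball with this growth.

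The algorithm behind Main Result 1 is tuned to $f$. We next ask: *can one algorithm obtain the gain on many functions at once, and report that it has done so?*

**Main Result 2.** *One minimax near-optimal algorithm has regret $\widetilde O(\sqrt n)$, and outputs a valid regret bound of that order, on every finite kernel expansion of norm $M$ with a quadratic peak, provided $\nu\ge3/2$. For $\nu<3/2$ no algorithm does so. For $\nu=3/2$ and $\|f\|<M$, the best such bound is $\widetilde\Theta(n^{(6+d)/(12+d)})$.*

The kernel used by Janz et al. thus lies exactly at the threshold. Our last question is: *does an exact norm remove the known obstruction to adapting to smoothness?*

**Main Result 3.** *Consider functions of norm $M$ and smoothness $\nu'>\nu$, as defined in Section 4. The best exponent on this class for an algorithm that is minimax near-optimal on $\mathcal H(M)$ is $\max\{a^*_{\nu'},\theta a^*_\nu\}$. It equals $a^*_{\nu'}$ if and only if*
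$$(2\nu-d)\,\nu'\le4\nu^2+2\nu d+d^2. \tag{1}$$
*If the norm of these functions is any fixed number in $(0,M)$, the best exponent is $a^*_\nu$.*

Condition (1) holds for every $\nu'$ when $d\ge2\nu$.

### 1.2 Related Work

*Minimax analysis.* The lower bound $n^{a^*_\nu}$ is due to Scarlett et al. (2017). It is matched by the algorithm of Valko et al. (2013), through the information gain bounds of Vakili et al. (2021).

*Instance-dependent analysis.* The closest work is Shekhar and Javidi (2022), whose bump perturbations we reuse. Wang et al. (2019) give local minimax rates for Hölder functions. For certified Lipschitz optimization, Bachoc et al. (2021) show by example that the complexity can collapse when the Lipschitz bound is attained. Zhao (2026) shows that this does not happen if the slope has a margin near the maximizers. In an RKHS, by contrast, norm spent far from the maximizer changes the exponent. Faster rates near the boundary of an ellipsoid are known in hypothesis testing (Wei and Wainwright, 2020).

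*Adaptation.* Locatelli and Carpentier (2018) and Hadiji (2019) show that no algorithm is minimax optimal on two Hölder classes at once. Liu and Singh (2023) prove the same for two Matérn balls with $d=1$. Positive results in contextual bandits assume self-similarity (Gur et al., 2022), which we do not need.

*Techniques.* Subtracting the explained norm from $M^2$ goes back to the hypercircle inequality of Golomb and Weinberger (1959). Donoho (1988) studies lower confidence bounds for Sobolev norms, and Flynn and Reeb (2024) use the norm constraint in sequential confidence bounds. Our elimination step combines local polynomials, as in Wang et al. (2019), with barycentric spanners (Awerbuch and Kleinberg, 2008). The search in Appendix D adapts local packing estimators (Birgé, 1983; Neykov, 2023). Lattimore and Szepesvári (2017) show that optimal linear bandit algorithms may have to play arms known to be bad. There the effect is on the constant in front of $\log n$, while here it is on the power of $n$.

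## 2 Preliminaries

### 2.1 Definitions

The kernel $K$ has a fixed length scale and $K(x,x)=1$. Its Fourier transform $\widehat K(\omega)$ is proportional to $(c+|\omega|^2)^{-s}$, where $s=\nu+d/2$. Its RKHS on $\mathbb R^d$ is the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm. Its RKHS $\mathcal H$ on $\mathcal X$ consists of the restrictions, and $\|f\|$ is the norm of the minimal extension $Ef$ (Wendland, 2004, Chapter 10). This extension is orthogonal to all functions that vanish on $\mathcal X$.

For a finite signed measure $\mu$ on $\mathcal X$, let $K\mu=\int K(\cdot,x)\,d\mu(x)$. Then $\langle g,K\mu\rangle=\int g\,d\mu$, and the same integral gives $EK\mu$. If $\mu$ has finite support, $K\mu$ is a *finite expansion* and the atoms of $\mu$ are its *centres*.

We use four standard facts, in which $t>0$ and $0<w\le1$.

* **(F1)** Fix a smooth $\phi$ supported in the open unit ball, with $0\le\phi\le1=\phi(0)$. Then $\|\phi(\cdot/w)\|_{H^{t+d/2}}\le Cw^{-t}$.
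* **(F2)** On a cube of side $w$, each $u\in H^{t+d/2}$ is uniformly within $C\|u\|_{H^{t+d/2}}w^t$ of a polynomial of degree at most $\lfloor t\rfloor$. To see this, replace $e^{i\omega\cdot x}$ in the inversion formula by its Taylor polynomial when $|\omega|\le1/w$, and by zero otherwise. The error is at most $C\int\min\{1,|w\omega|^{\lfloor t\rfloor+1}\}|\hat u|$, and Cauchy–Schwarz gives the claim.
* **(F3)** One extension operator is bounded from $H^t(\mathcal X)$ to $H^t(\mathbb R^d)$ for all $t\ge0$ (Stein, 1970, Chapter VI, and interpolation). Multiplication by a function in $C_c^\infty$ is bounded on these spaces.
* **(F4)** On $\mathcal X$, $\|K(\cdot,z)-K(\cdot,z')\|^2\asymp|z-z'|^{2\min\{\nu,1\}}$, with an extra factor $\log(e+1/|z-z'|)$ when $\nu=1$.

*Notation.* We write $L=\log n$, and $N_B$ for the number of queries in a set $B$. Constants $c,C>0$ may depend on all fixed parameters but not on $n$, which is assumed large. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$.

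### 2.2 Problem Statement

A query at $x$ returns $f(x)$ plus independent $N(0,1)$ noise. Algorithms know $n$, $K$ and $M$, and may randomize. Fix $a\in[a^*_\nu,1)$ and put $\Delta=n^{-(1-a)}L^5$.

**Definition 1.** An algorithm is *uniformly $a$-consistent* if $\mathbb E_g\mathcal R_n\le n\Delta=n^aL^5$ for all $g\in\mathcal H(M)$. For $\mathcal F\subset\mathcal H(M)$, let $\mathcal R_n^a(\mathcal F)$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E_f\mathcal R_n$ over these algorithms. Write $\mathcal R^a_n(f)$ when $\mathcal F=\{f\}$.

This is the worst-case form of the consistency condition of Shekhar and Javidi. The factor $L^5$ only serves to admit $a=a^*_\nu$.

**Remark 1.** The worst case over the sphere equals the worst case over the ball. Indeed, let $(v_j)$ be orthonormal and orthogonal to $g$. Then $g+(M^2-\|g\|^2)^{1/2}v_j$ has norm $M$ and tends to $g$ weakly, hence uniformly by equicontinuity. For fixed $n$, expected regret is continuous in the uniform norm. So Definition 1 also describes an agent who is told that the norm equals $M$.

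**Assumption 1 (growth).** There are $x^*\in\mathcal X$ and $b,\underline c,\bar c>0$ with $\underline c|x-x^*|^b\le\Gamma_f(x)\le\bar c|x-x^*|^b$ on $\mathcal X$.

This is the local growth condition of Shekhar and Javidi together with uniqueness of the maximizer. The three conditions $b\ge4\nu/3$, $q\ge p/4$ and $\theta(1+q)\ge1$ are equivalent.

**Assumption 2 (embedding).** We have $f=(1-\lambda)K\mu$, where $\mu$ is fixed, $\|K\mu\|=M$, and $\mu$ is not concentrated at $x^*$. The number $\lambda\in[0,1/2]$ may depend on $n$.

## 3 Lower Bounds

### 3.1 Overview of the argument

An algorithm with regret $R$ on $f$ cannot reliably detect a change smaller than a constant multiple of
$$\tau_R(x)=\sqrt{\Gamma_f(x)/R+1/n},$$
because $\mathbb E_f\sum_t\tau_R(x_t)^2\le2$. We first move $f$ within this tolerance so as to lower its norm. We then spend the released norm on a bump near the maximizer.

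The triangle inequality would be too wasteful in the second step. We therefore combine two bumps into a perturbation orthogonal to the modified function. Releasing $\rho^2$ of the squared norm then pays for a bump of norm about $\rho$, rather than $\rho^2$.

### 3.2 A lower bound on the closed ball

**Definition 2 (effective slack).** For $f\in\mathcal H(M)$ and $\tau:\mathcal X\to[0,\infty)$, let
$$\rho_f(\tau)^2=M^2-\min\{\|g\|^2:\ g\in\mathcal H,\ |g-f|\le\tau\text{ on }\mathcal X\}.$$

This quantity has a dual form, a weighted Beurling lasso (de Castro and Gamboa, 2012). The lower bounds use the definition, and the algorithm uses the dual.

**Lemma 1.** *For $f\in\mathcal H$ and continuous $\tau>0$,*
$$\max_{u\in\mathcal H,\,|u|\le\tau}\big\{2\langle f,u\rangle-\|u\|^2\big\}=\min_\mu\Big\{\|f-K\mu\|^2+2\int\tau\,d|\mu|\Big\}.$$
*For $f\in\mathcal H(M)$, both sides equal $\rho_f(\tau)^2-(M^2-\|f\|^2)$.*

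**Theorem 1.** *There is a constant $C_1$, depending only on $K$ and $d$, for which the following holds. Take $f\in\mathcal H(M)$, a uniformly $a$-consistent algorithm, $\delta\ge4\Delta$, $\kappa\in(0,1]$ and $R\ge\max\{\mathbb E_f\mathcal R_n,1/\Delta\}$. If $\{\kappa\delta\le\Gamma_f\le\delta\}$ contains $m\ge2$ disjoint balls of radius $(C_1\delta/\rho_f(\tau_R))^{1/\nu}$, then*
$$\mathbb E_f\mathcal R_n\ge\frac{\kappa m}{128\,\delta}.$$

Smaller regret leaves a larger effective slack, which in turn forces larger regret. The resulting complexity is therefore a fixed point.

### 3.3 Consequences under the growth condition

**Definition 3 (complexity term).** Under Assumption 1, let
$$\mathcal C_f=\inf\big\{R\ge1/\Delta:\ \rho_f(\tau_R)^p\,\Delta^{-(1+q)}\le R\big\}.$$
The set is a half-line, since $\rho_f(\tau_R)$ is nonincreasing in $R$.

**Proposition 1.** *If $f\in\mathcal H(M)$ satisfies Assumption 1 with $b\ge4\nu/3$, then $\mathcal R_n^a(f)\ge c\,\mathcal C_f-C/\Delta$.*

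The next result also shows where an optimal algorithm must query.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $b\ge4\nu/3$. Let $V\subset\mathcal X$ be relatively open, with $|\mu|(V)>0$ and $x^*\notin\overline V$. Every uniformly $a$-consistent algorithm satisfies the following.*

1. $\mathbb E_f\mathcal R_n\ge c\,\Delta^{-\theta(1+q)}$.
2. *If $\mathbb E_f\mathcal R_n=\widetilde O(\Delta^{-\theta(1+q)})$, then $\mathbb E_fN_V=\widetilde\Omega(\Delta^{-\theta(1+q)})$.*
3. *If $\mathbb E_fN_V\le n^{o(1)}$, then $\mathbb E_f\mathcal R_n\ge n^{-o(1)}\Delta^{-(1+q)}$.*

By the third statement, an algorithm that discards a bad region after polylogarithmically many queries gains nothing in the exponent from an exact norm.

## 4 Matching Upper Bounds

**Theorem 2.** *If $f\in\mathcal H(M)$ satisfies Assumption 1 with $b\ge4\nu/3$, then $\mathcal R_n^a(f)=\widetilde O(\mathcal C_f)$.*

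Here and in Proposition 1, the constants depend on $f$ only through $b,\underline c,\bar c$. For a fixed $f$ inside the ball, $\mathcal C_f\asymp\Delta^{-(1+q)}$, which is the exponent of Shekhar and Javidi. Near the sphere we obtain the following transition.

**Corollary 1.** *Under Assumptions 1 and 2 with $b\ge4\nu/3$, uniformly in $\lambda\in[0,1/2]$,*
$$\mathcal R_n^a(f)=\widetilde\Theta\Big(n^{\theta(1-a)(1+q)}+\lambda^{p/2}\,n^{(1-a)(1+q)}\Big).$$

The norm need not be known perfectly: if $R$ denotes the first term, any $\lambda\le R^{-1/2}$ is as good as $\lambda=0$.

The infimum defining $\mathcal R_n^a(f)$ allows the algorithm to depend on $f$. The next two theorems each use one algorithm for a whole class. In the spirit of Bachoc et al. (2021), call an algorithm *certified* if it finally outputs a number $U\ge0$ with $\mathbb P_g(\mathcal R_n\le U)\ge0.9$ for all $g\in\mathcal H(M)$.

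**Theorem 3.** *For a fixed finite expansion $f\in\mathcal H(M)$ satisfying Assumption 1, put*
$$\alpha=\begin{cases}\max\{1,\theta(1+q)\},&\|f\|=M,\\ \max\{1,1+q\},&\|f\|<M.\end{cases}$$
*One certified, uniformly $a^*_\nu$-consistent algorithm, given only $n,K,M$, satisfies*
$$\mathbb E_f[\mathcal R_n+U]=\widetilde O\big(n^{\alpha/(1+\alpha)}\big)$$
*for every such $f$, with constants depending on $f$. Conversely, if $\alpha>1$ and $f$ has a centre other than $x^*$, every certified algorithm has $\mathbb E_f[\mathcal R_n+U]\ge c\,n^{\alpha/(1+\alpha)}$.*

Taking $b=2$ gives Main Result 2. For $\nu>1$, an example with $b=2$ is $K(\cdot,z)+K(\cdot,z')$ with $z$ close to $z'$. On the sphere $\alpha<4$, so the exponent stays below $4/5$ in every dimension. Inside the ball it tends to $1$ as $d\to\infty$ whenever $b>\nu$.

For the last theorem, let $\nu'>\nu$, $s'=\nu'+d/2$ and
$$\mathcal F(M_0)=\{f\in\mathcal H:\ \|f\|=M_0,\ \|Ef\|_{H^{s'}(\mathbb R^d)}\le M'\}.$$
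Requiring smoothness of $Ef$ amounts to smoothness of $f$ together with a boundary condition. When $s$ is an integer, $Ef=f$ for every $f\in H^s$ compactly supported in $(0,1)^d$.

**Theorem 4.** *For every sufficiently large constant $M'$,*
$$\mathcal R_n^a(\mathcal F(M))=\widetilde\Theta\Big(n^{a^*_{\nu'}}+n^{\theta(1-a)(1+p)}\Big).$$
*For fixed $M_0\in(0,M)$, the same formula holds for $\mathcal F(M_0)$ with $\theta$ replaced by $1$. In both cases the lower bound $c\,n^{a^*_{\nu'}}$ holds for all algorithms.*

Main Result 3 follows from $(1-a^*_\nu)(1+p)=a^*_\nu$ and the identity
$$\frac{a^*_\nu}{a^*_{\nu'}}=1+\frac{d(\nu'-\nu)}{(2\nu+d)(\nu'+d)}. \tag{2}$$
This ratio is at most $1/\theta=1+d/(4\nu)$ exactly when (1) holds.

### 4.1 Proposed Algorithm

Let $g\in\mathcal H(M)$ be the true objective. For any measure $\mu$,
$$\|g-K\mu\|^2\le D_g(\mu):=M^2-\|g\|^2+\|g-K\mu\|^2=M^2+\|K\mu\|^2-2\int g\,d\mu .$$
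The last expression is affine in $g$, so it can be estimated at the parametric rate. Our first subroutine does this.

**Definition 4 (`Audit`).** The inputs are $\mu$ and a measurable $\tau$ bounded away from $0$ and $\infty$. If $\mu=0$, return $M$. Otherwise put $Y=\int\tau\,d|\mu|$ and $Z=\int\tau^{-1}d|\mu|$. Draw $x$ from the law $|\mu|/(Z\tau)$, observe $y$ at $x$, and form
$$W=Z\,\tau(x)\,\frac{d\mu}{d|\mu|}(x)\,y.$$
Average $\lceil Z/Y\rceil$ independent copies of $W$, and let $\hat I$ be the median of $\lceil24L\rceil$ such averages. With $C_M=2\sqrt{M^2+1}$, return
$$\hat\rho=\big(M^2+\|K\mu\|^2-2\hat I+2C_MY\big)_+^{1/2}.$$

Fix a finite grid $\mathcal G\subset\mathcal X$ and a nearest-point map $\pi:\mathcal X\to\mathcal G$ with $|g-g\circ\pi|\le1/(32n)$ for all $g\in\mathcal H(M)$. These exist by (F4).

**Definition 5 (`Eliminate`).** The inputs are $A\subset\mathcal G$, $\delta>0$, $\hat f\in\mathcal H$ and $\rho\ge0$. Let $C_0$ be a large constant. Partition $\mathcal X$ into cubes of side $1/(1+\lfloor(C_0\rho/\delta)^{1/\nu}\rfloor)$, and let $m(A,\delta,\rho)$ count the cubes that meet $A$.

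For each such cube $Q$, take a basis of the polynomials of degree at most $\lfloor\nu\rfloor$ restricted to $A\cap Q$. Choose nodes $z_j\in A\cap Q$ maximizing the absolute determinant of the evaluation matrix, and let $\ell_j$ be the Lagrange functions. Query each node $\lceil C_0L/\delta^2\rceil$ times, with sample mean $\bar y_j$. On $A\cap Q$ set
$$F=\hat f+\sum_j\big(\bar y_j-\hat f(z_j)\big)\ell_j .$$
Return $\{z\in A:F(z)\ge\max_AF-\delta/4\}$.

The algorithm also uses a *proposal rule*, which may make queries and then suggests pairs $(\mu,\tau)$. Every proposal is audited, so a poor proposal costs queries but does not affect correctness.

**Algorithm 1 (audited elimination).** Put $A_0=\mathcal G$ and $\delta_k=2M2^{-k}$. For $k=0,1,\dots$, until $n$ queries have been made:

1. If a *finishing rule* is supplied and $\delta_k\le\Delta/4$, let it choose all remaining queries within $\pi^{-1}(A_k)$.
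2. Set $S=1$ and $(\hat f,\rho)=(0,M)$.
3. While $S<\min\{n\delta_k,\ m(A_k,\delta_k,\rho)/\delta_k\}$, double $S$, call the proposal rule, and audit each proposal. Whenever $\hat\rho<\rho$, set $(\hat f,\rho)=(K\mu,\hat\rho)$.
4. If $S\ge n\delta_k$, query one point of $A_k$ for all remaining rounds. Otherwise set $A_{k+1}=$ `Eliminate`$(A_k,\delta_k,\hat f,\rho)$.

Line 3 stops once auditing costs as much as the cheaper of the two options in line 4. Theorems 2, 3 and 4 use three different proposal rules.

## 5 Conclusion

An exact norm bound leaves the minimax regret unchanged. It raises the instance-dependent cost of excluding hidden bumps to the power $4\nu/(4\nu+d)$, and this change accounts for all three main results. Two questions remain.

* We have not determined $\mathcal R_n^a(f)$ for $b<4\nu/3$, or for functions without a growth condition.
* We make no claim of computational efficiency. In particular, the search in Appendix D is exhaustive, and it would be useful to replace it with a convex program.

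## A Proofs for Section 3

### A.1 Proof of Lemma 1

For $|u|\le\tau$ and any $\mu$,
$$2\langle f,u\rangle-\|u\|^2=2\langle f-K\mu,u\rangle-\|u\|^2+2\int u\,d\mu\le\|f-K\mu\|^2+2\int\tau\,d|\mu|.$$

Conversely, let $u_0$ be the projection of $f$ onto the closed convex set $\{|u|\le\tau\}$. On this symmetric set, $\langle f-u_0,u\rangle\le t:=\langle f-u_0,u_0\rangle$. Hence $|\langle f-u_0,u\rangle|\le t\|u/\tau\|_\infty$ for all $u\in\mathcal H$. The Hahn–Banach and Riesz theorems give a measure with $f-u_0=K\mu$ and $\int\tau\,d|\mu|\le t$. Its objective value is at most $\|u_0\|^2+2t=2\langle f,u_0\rangle-\|u_0\|^2$.

The last claim follows by writing $g=f-u$ in Definition 2. ∎

### A.2 A one-step bound

Throughout, $\delta\ge n^{-1/2}$. Call an algorithm *$\delta$-alert at $f$* if there are no $g\in\mathcal H(M)$ and $B\subset\mathcal X$ with
$$\Gamma_g\ge\delta\text{ off }B,\qquad\mathbb E_fN_B\le n/64,\qquad\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le5/8.$$
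Two kinds of algorithm have this property.

* Suppose the worst-case expected regret is at most $n\delta/4$. The first condition forces $\mathbb E_gN_B/n\ge3/4$, and $3/4-1/64>5/8$.
* Suppose the algorithm is certified and $\mathbb E_fU\le n\delta/20$. By Markov's inequality, $\{U<n\delta/2,\ N_B\le n/2\}$ has $\mathbb P_f$-probability at least $0.86$. Under $g$ this event violates the certificate, so its probability is at most $0.1$.

Call $\tau\ge0$ *hidden* if $\tau\le\Gamma_f+\delta$ and $\mathbb E_f\sum_t\tau(x_t)^2\le2$.

**Lemma 2.** *Let the algorithm be $\delta$-alert at $f\in\mathcal H(M)$, let $\tau$ be hidden, and let $0<\rho\le\rho_f(\tau)$. If $\{\kappa\delta\le\Gamma_f\le\delta\}$ contains $m\ge2$ disjoint balls of radius $w=(C_1\delta/\rho)^{1/\nu}$, then $\mathbb E_f\mathcal R_n\ge\kappa m/(128\delta)$.*

*Proof.* Suppose not. Let $B$ be the union of the two balls with the fewest expected queries, and let $z_1,z_2$ be their centres. Then
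$$\mathbb E_fN_B\le\frac2m\cdot\frac{\mathbb E_f\mathcal R_n}{\kappa\delta}\le\frac1{64\delta^2}\le\frac n{64}.$$

*The alternative.* Let $f_0$ attain the minimum in Definition 2, and put $f_1=(f+f_0)/2$. Then $|f_1-f|\le\tau/2$, and convexity gives $\|f_1\|^2\le M^2-\rho^2/2$. Put $h_i=4\delta\phi((\cdot-z_i)/w)$. By (F1), a suitable $C_1$ ensures $\|h_i\|\le\rho/4$.

Label the balls so that $|\langle f_1,h_1\rangle|\le|\langle f_1,h_2\rangle|$. For some $t\in[-1,1]$, the function $h=h_1+th_2$ is orthogonal to $f_1$. Thus $g=f_1+h$ has $\|g\|^2\le M^2-\rho^2/2+\rho^2/4$, and lies in $\mathcal H(M)$.

*The gaps.* Since $\tau\le\Gamma_f+\delta$, we have $g\le\max f+\delta/2$ off $B$, while $g(z_1)\ge\max f-2\delta+4\delta$. So $\Gamma_g\ge\delta$ off $B$.

*The divergence.* Since $|g-f|\le\tau/2+4\delta\mathbf 1_B$, the chain rule gives
$$\mathrm{KL}(\mathbb P_f,\mathbb P_g)=\tfrac12\mathbb E_f\sum_t(g-f)^2(x_t)\le\tfrac14\mathbb E_f\sum_t\tau(x_t)^2+16\delta^2\,\mathbb E_fN_B\le\tfrac34 .$$
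By Pinsker's inequality the total variation is at most $\sqrt{3/8}<5/8$. This contradicts alertness. ∎

*Proof of Theorem 1.* The algorithm is $\delta$-alert because $n\Delta\le n\delta/4$. The function $\tau_R$ is hidden because $\mathbb E_f\sum_t\tau_R(x_t)^2\le2$ and $\tau_R^2\le\delta\Gamma_f+\delta^2\le(\Gamma_f+\delta)^2$. Apply Lemma 2. ∎

### A.3 Proofs of Propositions 1 and 2

The next lemma allows $b=\infty$, in which case $q=p$.

**Lemma 3.** *Let the algorithm be $\delta$-alert at $f$, with $\delta\le1$, and put $R=\mathbb E_f\mathcal R_n$. Suppose that $\{\kappa\delta\le\Gamma_f\le\delta\}$ contains a ball of radius $c_0\delta^{1/b}$, for constants $\kappa,c_0>0$.*

1. *If $\tau$ is hidden, $\rho\le\rho_f(\tau)$ and $\rho^p\delta^{-q}\ge C$, then $R\ge c\rho^p\delta^{-1-q}$.*
2. *Let $\psi\in\mathcal H$ be fixed, with $|\psi|\le\mathbf 1_V$, $\langle f,\psi\rangle\ge c_0$, and $\Gamma_f\ge c_0$ on $V$. With $\bar N=1+\mathbb E_fN_V$,*
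$$\bar N\ge c\,\delta^{-4q/p}\qquad\text{or}\qquad R\ge c\,\bar N^{-p/4}\delta^{-1-q}. \tag{3}$$
*If also $q\ge p/4$, then $1+R\ge c\,\delta^{-\theta(1+q)}$.*

*Proof.* For $w$ as in Lemma 2, $(\delta^{1/b}/w)^d\asymp\rho^p\delta^{-q}$. When this is large, the given ball contains at least $c\rho^p\delta^{-q}\ge2$ disjoint balls of radius $w$. This proves part 1.

For part 2, put $\varepsilon=\bar N^{-1/2}\min\{1,c_0,c_0/\|\psi\|^2\}$. Then $\tau=\varepsilon|\psi|$ is hidden, and $\|f-\varepsilon\psi\|^2\le M^2-c_0\varepsilon$. So we may take $\rho=c\bar N^{-1/4}$. Either $\rho^p\delta^{-q}<C$ or part 1 applies, which gives (3).

Finally, $\bar N\le1+R/c_0$, and $q\ge p/4$ implies $4q/p\ge\theta(1+q)$. Each alternative in (3) therefore gives the last claim. ∎

Under Assumption 1, the ball required by Lemma 3 exists for small $\delta$. With $r=(\delta/\bar c)^{1/b}$, the set $\{x\in\mathcal X:r/2\le|x-x^*|\le r\}$ contains a ball of radius $cr$. Its gaps lie in $[\kappa\delta,\delta]$ for $\kappa=2^{-b}\underline c/\bar c$. We take $\delta=4\Delta$ in the next two proofs.

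*Proof of Proposition 1.* We may assume that $\mathcal C_f\Delta$ exceeds a large constant. Put $R'=\mathcal C_f/2$, so that $\rho_f(\tau_{R'})^p\Delta^{-1-q}>R'$. If $\mathbb E_f\mathcal R_n>R'$ we are done. Otherwise $\tau_{R'}$ is hidden, and part 1 of Lemma 3 gives $\mathbb E_f\mathcal R_n\ge cR'$. ∎

*Proof of Proposition 2.* Since $|\mu|(V)>0$, some smooth $\psi$ satisfies $|\psi|\le\mathbf 1_V$ and $\int\psi\,d\mu>0$. Part 2 of Lemma 3 applies, uniformly in $\lambda$, and gives statement 1. Statements 2 and 3 follow from (3), using $1-\theta=\theta p/4$. ∎

## B Analysis of Algorithm 1

We analyse the run without truncation at $n$ queries, letting its final phase last $n$ rounds. The actual run is a prefix of this one, so its regret is no larger. The true objective is any $g\in\mathcal H(M)$.

**Lemma 4.** *With probability at least $1-n^{-3}$, `Audit` satisfies*
$$D_g(\mu)\le\hat\rho^2\le D_g(\mu)+4C_M\int\tau\,d|\mu|. \tag{4}$$
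*Its queries satisfy $\mathbb E\sum_t\tau(x_t)^2\le CL(1+\|\tau\|_\infty^2)$. For constant $\tau$, it makes at most $CL\lceil\tau^{-2}\rceil$ queries.*

*Proof.* We have $\mathbb EW=\int g\,d\mu$ and $\mathbb EW^2\le(M^2+1)ZY$. Each average has variance at most $(M^2+1)Y^2$, so it is within $C_MY$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy with probability at least $1-n^{-3}$. This gives (4). The remaining claims follow from $\mathbb E\tau(x)^2=Y/Z\le\|\tau\|_\infty^2$. ∎

Call $A$ *valid at $\delta$* if $\pi^{-1}(A)$ contains all maximizers of $g$ and $\Gamma_g\le\delta$ on $\pi^{-1}(A)$. Let $D$ be the dimension of the space of polynomials used in Definition 5. Call a sample mean *accurate* if $|\bar y_j-g(z_j)|\le\delta/(64D)$. For large $C_0$, this fails with probability at most $n^{-3}$.

**Lemma 5.** *Suppose $\|g-\hat f\|\le\rho$, $\delta\ge1/n$, and all sample means in `Eliminate` are accurate. Then $|F\circ\pi-g|\le\delta/16$ on $\pi^{-1}(A)$. If also $A$ is valid at $\delta\le2M$, then:*

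* *the output $A'$ is valid at $\delta/2$;*
* *$\Gamma_g>\delta/8$ on $\pi^{-1}(A\setminus A')$;*
* *the call incurs regret at most $CL\,m(A,\delta,\rho)/\delta$.*

*Proof.* Cramer's rule gives $|\ell_j|\le1$ on $A\cap Q$. The interpolation reproduces polynomials, so (F2) applied to $g-\hat f$ gives
$$|F-g|\le(1+D)C\delta/C_0+\delta/64\le\delta/32\quad\text{on }A.$$
The map $\pi$ adds at most $\delta/32$. For valid $A$, it follows that $\max_AF-F(\pi x)$ is within $\delta/8$ of $\Gamma_g(x)$ on $\pi^{-1}(A)$. This gives the first two items. For the third, there are at most $CL\,m/\delta^2$ queries, each of gap at most $\delta$. ∎

Since $\rho\le M$ and $\delta_k\le2M$, we always have
$$m(A_k,\delta_k,\rho)\le C(1+\rho^p\delta_k^{-p})\le C\delta_k^{-p}. \tag{5}$$
If $g$ satisfies Assumption 1 and $A_k$ is valid at $\delta_k$, then $A_k$ has diameter $O(\delta_k^{1/b})$, and so
$$m(A_k,\delta_k,\rho)\le C(1+\rho^p\delta_k^{-q}). \tag{6}$$

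Let $S_k$ be the final value of $S$ at level $k$. By line 3 and (5),
$$S_k\le1+2\min\{n\delta_k,\,C\delta_k^{-1-p}\}\le Cn^{a^*_\nu}. \tag{7}$$
The algorithm commits to one point at the latest when $\delta_k\le1/n$. There are therefore $O(L)$ levels, each with $O(L)$ passes through line 3.

With each of the rules below, the run contains at most $n^2$ audits and sample means. Let $\mathcal E$ be the event that all audits satisfy (4) and all sample means are accurate. Each uses fresh observations, so $\mathbb P_g(\mathcal E)\ge1-1/n$. The complement of $\mathcal E$ contributes $O(1)$ to the expected regret.

Define $e_k(x)=\min\{\delta_j:j\le k,\ \pi x\in A_j\}$. On $\mathcal E$, the bound $\|g-\hat f\|\le\rho$ holds throughout. Induction with Lemma 5 then shows that $A_k$ is valid at $\delta_k$ and that
$$\Gamma_g\le e_k\le8\Gamma_g+\delta_k. \tag{8}$$
On the same event, line 4 costs at most $CLS_k$, and any finishing rule costs at most $n\Delta/4$. Summing over levels and using (7) gives the following.

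**Lemma 6.** *Suppose each pass through line 3 makes at most $CL^3S$ queries. Then on $\mathcal E$, the regret outside the finishing rule is at most $C_2L^4\max_kS_k$, for a constant $C_2$. The algorithm is uniformly $a$-consistent, and without a finishing rule it is uniformly $a^*_\nu$-consistent.*

## C Proofs of Theorem 2 and Corollary 1

Put $R=2\mathcal C_f$. Then $R\le C\Delta^{-1-p}\le Cn^{a^*_\nu}\le n\Delta$. Let $\mu$ attain the minimum in Lemma 1 for $f$ and $\tau_R$. At level $k$ with counter $S$, propose $(\mu,\tau)$, where
$$\tau^2=\frac{\Gamma_f}{S}+\frac{L^4e_k}{n\Delta}.$$
The finishing rule plays $x^*$ if $\pi x^*\in A_k$, and otherwise any point of $A_k$.

*Consistency.* By Lemma 4, each audit satisfies $\mathbb E_g\sum_te_k(x_t)\le Cn\Delta/L^3$. There are $O(L^2)$ audits, so by (8) their expected regret on $\mathcal E$ is at most $Cn\Delta/L$. The total expected regret is at most
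$$Cn\Delta/L+CL^2n^{a^*_\nu}+n\Delta/4+O(1)\le n\Delta .$$

*Regret on $f$.* Work on $\mathcal E$ at a level with $\delta_k>\Delta/4$, and let $S\ge R$. By (8) and $R\le n\Delta$,
$$\tau^2\le9L^4\frac{\Gamma_f}{R}+\frac{L^4\delta_k}{n\Delta}\le T^2\tau_R^2,\qquad T=6L^2\sqrt{\delta_k/\Delta}\ge1 .$$
Now (4) and Lemma 1 give $\hat\rho^2\le CT\rho_f(\tau_R)^2$. By (6), Definition 3 and $q\ge p/4$,
$$\frac{m(A_k,\delta_k,\rho)}{\delta_k}\le\frac C\Delta+CL^p\Big(\frac{\delta_k}{\Delta}\Big)^{p/4-1-q}R\le CL^pR .$$
Hence $S_k\le S^*:=CL^pR$ on $\mathcal E$.

By Lemma 4, an audit with counter $S$ has expected regret at most $CLS$ on $f$. All audits with $S\le S^*$ therefore cost $\widetilde O(R)$ in expectation. Line 4 costs $\widetilde O(R)$ in total, and the finishing rule costs nothing. This proves Theorem 2. ∎

For Corollary 1, Lemma 1 gives, for $R\le n$,
$$M^2\lambda\le\rho_f(\tau_R)^2\le2M^2\lambda+CR^{-1/2}.$$
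Since $\theta(1+q)\ge1$, it follows that
$$c\lambda^{p/2}\Delta^{-1-q}\le\mathcal C_f\le C\big(\Delta^{-\theta(1+q)}+\lambda^{p/2}\Delta^{-1-q}\big).$$
Theorem 2 gives the upper bound. Proposition 2 gives $\mathcal R_n^a(f)\ge c\Delta^{-\theta(1+q)}\ge c/\Delta$. This absorbs the subtracted term in Proposition 1, which then gives the rest of the lower bound. ∎

## D Proof of Theorem 3

*Lower bound.* Put $\delta=n^{-1/(1+\alpha)}$, so that $n\delta=\delta^{-\alpha}=n^{\alpha/(1+\alpha)}$. If $\mathbb E_fU>n\delta/20$ we are done. Otherwise the algorithm is $\delta$-alert at $f$.

If $\|f\|<M$, then $q>0$, and we apply part 1 of Lemma 3 with $\tau=0$. If $\|f\|=M$, then $q>p/4$, and we apply part 2 with $\psi$ a signed narrow bump at a centre other than $x^*$. In both cases $\mathbb E_f\mathcal R_n\ge c\delta^{-\alpha}$.

*Upper bound.* Let $\mathcal M_{j,J}$ be the set of measures supported on at most $j$ points, with total variation at most $J$. Write $K_z=K(\cdot,z)$.

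**Lemma 7.** *Let $f=\sum_{l=1}^j\beta_lK_{z_l}$, with distinct $z_l$ and nonzero $\beta_l$, and fix $J$. For every $r>0$, an $r/4$-separated subset of $\{g\in K\mathcal M_{j,J}:\|g-f\|\le2r\}$ has at most $C_f$ elements, with $C_f$ independent of $r$.*

*Proof.* The set $K\mathcal M_{j,J}$ is compact, so it suffices to treat small $r$. Choose disjoint closed neighbourhoods $V_l$ of the $z_l$. Choose smooth $\psi_l$ supported in $V_l$ with $\psi_l(z_l)=1$. Choose smooth $\chi_l$ equal to $1$ on $V_l$ and to $0$ on the other neighbourhoods.

Let $\mu\in\mathcal M_{j,J}$ satisfy $\|K\mu-f\|\le2r$. Then $|\int\psi_l\,d\mu-\beta_l|\le2r\|\psi_l\|<|\beta_l|$, so $\mu$ has an atom in each $V_l$. Hence $K\mu=\sum_l\beta_l'K_{z'_l}$ with $z_l'\in V_l$.

Pairing $K\mu-f$ with $\chi_l$ gives $|\beta'_l-\beta_l|\le Cr$. Pairing it with $\chi_lv$ for $\|v\|\le1$, and using (F3), gives $\|\beta_l'K_{z_l'}-\beta_lK_{z_l}\|\le Cr$. Therefore $\|K_{z_l'}-K_{z_l}\|\le Cr$.

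Fix a small $c>0$. By (F4), the possible values of each $K_{z'_l}$ are covered by a bounded number of sets of diameter $cr$. The same holds for each $\beta'_l$. If $c$ is small enough, each product of these sets contains at most one element of the separated set. ∎

For each pair of positive integers $j,J\le L$, the proposal rule runs the following search. Start with $\mu_0=0$, and put $r_i=M2^{-i}$. At step $i$, take a maximal $r_i/4$-separated subset of
$$\{K\mu:\ \mu\in\mathcal M_{j,J},\ \|K\mu-K\mu_i\|\le r_i\}.$$
Audit each element with $\tau\equiv r_i^2/(32C_MJ)$, and let $\mu_{i+1}$ have the smallest output. Interrupt the search after $S$ queries, and propose the last $\mu_i$ obtained, with $\tau\equiv S^{-1/2}$.

We use no finishing rule, and output $U=C_2L^4\bar S$, where $\bar S$ is the largest counter reached. Each pass makes $O(L^3S)$ queries. By Lemma 6, whose bound also holds at the moment of truncation, the algorithm is certified and uniformly $a^*_\nu$-consistent.

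Now fix $f$. Let $j$ be its number of centres and $J=\lceil\sum_l|\beta_l|\rceil$. Both are at most $L$ for large $n$. We claim that on $\mathcal E$ the corresponding search satisfies $\|f-K\mu_i\|\le r_i$. This is true for $i=0$. If it holds at step $i$, some candidate is within $r_i/4$ of $f$, and (4) gives
$$\|f-K\mu_{i+1}\|^2\le r_i^2/16+r_i^2/8\le r_{i+1}^2 .$$

By Lemmas 4 and 7, steps $0,\dots,i$ use at most $C_fLr_i^{-4}$ queries. The step that is interrupted therefore has $r_i^2\le C_f\sqrt{L/S}$. If $\|f\|=M$, the audit of the proposal returns $\hat\rho^2\le C_f\sqrt{L/S}$. By (6), the loop continues after such a pass only if
$$S<C\delta_k^{-1}+C_f(L/S)^{p/4}\delta_k^{-1-q},$$
which forces $S\le C_fL\delta_k^{-\alpha}$. If $\|f\|<M$, the same conclusion follows from (6) and $\rho\le M$. In both cases
$$S_k\le2+C_fL\min\{n\delta_k,\delta_k^{-\alpha}\}\le C_fL\,n^{\alpha/(1+\alpha)} .$$
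On $\mathcal E$ we have $\mathcal R_n\le U$. Off $\mathcal E$, both are $O(n)$ by (7). This proves the upper bound. ∎

## E Proof of Theorem 4

### E.1 Upper bound

By (F2), Definition 5 and Lemma 5 also apply with smoothness $\nu'$, $\hat f=0$ and $\rho=M'$, whenever $\|Eg\|_{H^{s'}}\le M'$. Call this the *smooth version* of `Eliminate`.

The finishing rule continues through the levels with the smooth version until $\delta_k\le n^{-\nu'/(2s')}$, and then plays one active point. For $f\in\mathcal F(M_0)$, each of these levels costs at most $CL\delta_k^{-1-d/\nu'}$ on $\mathcal E$. The finishing rule therefore costs $\widetilde O(n^{a^*_{\nu'}})$.

The proposal rule has three steps.

1. Compute the estimate $F$ of the smooth version, with $A=\mathcal G$ and accuracy parameter $\varepsilon=S^{-\nu'/(2s')}$. This takes $O(LS)$ queries.
2. From a fixed sequence that is uniformly dense in $\{v\in\mathcal H:\|Ev\|_{H^{s'}}\le M'\}$, take the first $\tilde f$ with $|\tilde f-F\circ\pi|\le\varepsilon$. If there is none, take $\tilde f=0$.
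3. Propose $\tau\equiv S^{-1/2}$ and the minimizer $\mu$ of Lemma 1 for $\tilde f$ and $\tau$.

By Lemma 6 the algorithm is uniformly $a$-consistent. The bound $S_k\le C\Delta^{-1-p}$ from (7) settles the case $M_0<M$.

Now let $f\in\mathcal F(M)$, and work on $\mathcal E$. Then $\|f-\tilde f\|_\infty\le2\varepsilon$. By (F3) and Hölder's inequality on the Fourier side, $\|u\|\le C\|u\|_{L^2(\mathcal X)}^{1-s/s'}\|u\|_{H^{s'}(\mathcal X)}^{s/s'}$. Hence
$$\|f-\tilde f\|^2\le CS^{-\zeta_1},\qquad\zeta_1=\frac{\nu'}{s'}\cdot\frac{s'-s}{s'} .$$

Next put $r=\min\{1,(s'-s)/s\}$. For $u\in\mathcal H$, let $\bar u$ be its extension from (F3). Since $E\tilde f$ is orthogonal to functions vanishing on $\mathcal X$, the number $\langle\tilde f,u\rangle$ equals the inner product of $E\tilde f$ and $\bar u$ in the RKHS on $\mathbb R^d$. Therefore
$$\langle\tilde f,u\rangle\le C\|E\tilde f\|_{H^{s(1+r)}}\|\bar u\|_{H^{s(1-r)}}\le C\|u\|_\infty^r\|u\|^{1-r}.$$
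Maximizing over $\|u\|$ shows that the value in Lemma 1 for $\tilde f$ is at most $CS^{-r/(1+r)}$. Here $r/(1+r)=\min\{1/2,(s'-s)/s'\}$. Combining the two bounds with (4) gives
$$\hat\rho^2\le CS^{-\zeta},\qquad\zeta=\min\{1/2,\zeta_1\}.$$

By (5), the loop continues after such a pass only if $S<C\delta_k^{-1}+CS^{-p\zeta/2}\delta_k^{-1-p}$. Thus $S_k\le C\Delta^{-(1+p)/(1+p\zeta/2)}$. If $\zeta=1/2$, this is $C\Delta^{-\theta(1+p)}$. Otherwise, $\nu'/s'\ge\nu/s$ and (2) give
$$1+\frac{p\zeta_1}2\ge1+\frac{d(\nu'-\nu)}{(2\nu+d)(\nu'+d/2)}\ge\frac{a^*_\nu}{a^*_{\nu'}} .$$
Since $\Delta^{-(1+p)}\le n^{a^*_\nu}$, we then have $S_k\le Cn^{a^*_{\nu'}}$. Lemma 6 completes the upper bound.

### E.2 Lower bound

We need functions with a flat top and a smooth minimal extension.

**Lemma 8.** *There are a cube $Q\subset\mathcal X$ and a linear map $\Lambda$ on $C_c^\infty(\operatorname{int}Q)$ such that $\Lambda v=K\mu_v$, where $\mu_v$ has a density in $C_c^\infty((0,1)^d)$, and*
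$$\Lambda v=v\text{ on }Q,\qquad|\Lambda v|\le\tfrac14\|v\|_\infty\text{ off }Q,\qquad\|\Lambda v-v\|_{H^t(\mathbb R^d)}\le C_t\|v\|_{L^1}\ \text{ for all }t\ge0.$$

*Proof.* Let $P$ be the Fourier multiplier inverse to convolution with $K$. Its symbol is a constant times $(c+|\omega|^2)^s$. Away from the origin its convolution kernel is therefore smooth, with all derivatives rapidly decreasing (Stein, 1993, Chapter VI).

Take $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[1/8,7/8]^d$. For integrable $u$ supported in $[1/4,3/4]^d$, put $Tu=K*((1-\chi)Pu)$. Since the supports of $u$ and $1-\chi$ are separated, $\|Tu\|_{H^t}\le C_t\|u\|_{L^1}$ for all $t$.

Choose a cube $Q'\subset[1/4,3/4]^d$ of volume so small that $\|Tu\|_\infty\le\|u\|_{L^1}/(8|Q'|)$. Let $Q$ be a smaller concentric cube. Take $\psi\in C_c^\infty(\operatorname{int}Q')$ with $0\le\psi\le1$ and $\psi=1$ on $Q$. The map $u\mapsto\psi Tu$ has norm at most $1/8$ on $L^1(Q')$. So $u=v+\psi Tu$ has a unique solution, which is smooth and satisfies $\|u\|_{L^1}\le2\|v\|_{L^1}$. Define
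$$\Lambda v=K*(\chi Pu)=u-Tu=v-(1-\psi)Tu .$$
The first expression gives $\mu_v$, and the last gives the other three properties. ∎

Fix $v_0\in C_c^\infty(\operatorname{int}Q)$ with $0\le v_0\le1$, such that $\{v_0=1\}$ is a cube $Q_0$. The functions below have uniformly bounded $H^{s'}$ norms, and we take $M'$ at least that bound.

*The term involving $a$.* Let $v_1\ge0$ be a smooth bump of height one, supported in $Q_0$ and vanishing on a subcube $Q_1\subset Q_0$. Put $f=c_t\Lambda(v_0+tv_1)$, where $c_t>0$ makes the norm equal to $M_0$. By continuity there is $t\asymp\Delta$ with $c_tt=\delta:=4\Delta$. Then $\Gamma_f=\delta$ on $Q_1$, so Lemma 3 applies with $b=\infty$. If $M_0<M$, part 1 with $\tau=0$ gives regret at least $c\Delta^{-1-p}$.

For $M_0=M$, note that $\mu_{v_0}$ is not supported in $Q_0$. Otherwise $\Lambda v_0$ would be real-analytic off $Q_0$, because $K$ is real-analytic off the diagonal. It vanishes in $Q$ near $\partial Q$, so it would vanish on $Q\setminus Q_0$. This contradicts continuity at $\partial Q_0$.

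Hence some smooth $\psi$ with $|\psi|\le1$, supported in a compact set $V\subset\mathcal X\setminus Q_0$, has $\langle\Lambda v_0,\psi\rangle>0$. The gap of $\Lambda v_0$ is bounded below on $V$. Both properties persist for $f$ when $t$ is small. Part 2 of Lemma 3 now gives regret at least $c\Delta^{-\theta(1+p)}$.

*The term $n^{a^*_{\nu'}}$.* This is the argument of Scarlett et al. (2017), with the norm held fixed. Put $w=n^{-1/(2s')}$ and $\varepsilon=c_1w^{\nu'}$, for a small constant $c_1\le1$. Take $m\asymp w^{-d}$ disjoint balls $B_i\subset Q_0$ of radius $w$, with centres $z_i$. Put
$$h_i=\varepsilon\phi((\cdot-z_i)/w),\qquad f_i=\sigma_i\Lambda(v_0+h_i),$$
where $\sigma_i>0$ makes the norm equal to $M_0$. By (F1), $\|h_i\|_{H^{s'}}\le C$.

Since $\|h_i\|_{L^1}\le C\varepsilon w^d$ and $\mu_{v_0}$ has a bounded density, Lemma 8 gives
$$\|\Lambda(v_0+h_i)\|^2=\|\Lambda v_0\|^2+\|h_i\|_*^2+O(\varepsilon w^d).$$
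Here $\|\cdot\|_*$ is the RKHS norm on $\mathbb R^d$, so the second term does not depend on $i$. Thus $\sigma_i=\bar\sigma+O(\varepsilon w^d)$ for some $\bar\sigma\asymp1$. With $\bar f=\bar\sigma\Lambda v_0$, we obtain
$$|f_i-\bar f|\le C\varepsilon\mathbf 1_{B_i}+C\varepsilon w^d .$$

For any algorithm, some $i$ has $\mathbb E_{\bar f}N_{B_i}\le n/m$. For this $i$,
$$\mathrm{KL}(\mathbb P_{\bar f},\mathbb P_{f_i})\le Cn\varepsilon^2w^d=Cc_1^2 .$$
For small $c_1$, Pinsker's inequality gives $\mathbb E_{f_i}N_{B_i}\le n/2$. Since $\Gamma_{f_i}\ge\sigma_i\varepsilon$ off $B_i$, the expected regret on $f_i$ is at least $cn\varepsilon\asymp n^{a^*_{\nu'}}$. ∎
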